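# Can Attention Networks Avoid the Edge of Convexity? Lower Bounds from Symmetry and a Small-Learning-Rate Law for AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026) report that LLM pre-training stays at the *Edge of Convexity* (EoC): the population Hessian keeps small negative eigenvalues, which make the quadratic model diverge although training is stable. We give a theory of EoC for smooth networks with a symmetric attention head, such as a head whose value and output matrices enter only through their product.

(1) At every parameter, the negative curvature is at least the norm of an explicit linear function of the gradient. (2) For a Dirichlet-random data distribution, every algorithm that uses $n$ samples leaves, with high probability, negative curvature of order at least $n^{-1/2}$ times the dispersion of the head's per-sample gradients.

(3) Consider long runs of AdamW with learning rate $\eta\to0$, $1-\beta_2=o(\eta)$ and weight decay $o(\sqrt\eta)$, stopped on leaving a compact set. For every smooth loss, the gradient divided by $\sqrt\eta$ is asymptotically a Gaussian mixture. If, at each critical point in the set, the noise reaches all curved directions and some head is active, then the relative negative curvature at a typical step tends to zero but is at least of order $\sqrt\eta$.

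(4) Near such a point on a nondegenerate manifold of minimizers, with $1-\beta_2=O(\eta^2)$ and weight decay $O(\eta)$, the order $\sqrt\eta$ is exact and we identify the limit law. There the quadratic model amplifies perturbations by $e^{\Omega(\eta^{3/2}t)}$ in $t$ steps, while the true run, as long as it stays nearby, amplifies them by $O(e^{O(\eta^2t)})$.

## 1 Introduction

The stability of training is usually studied by freezing the second-order expansion of the loss at a checkpoint,
$$L(\theta+u)\approx L(\theta)+\langle\nabla L(\theta),u\rangle+\tfrac12u^\top H(\theta)u .$$
The largest eigenvalue of $H$ then limits the learning rate (LR), and training often runs near this limit, the Edge of Stability (EoS; Cohen et al., 2021).

Cai et al. (2026) examined the other end of the spectrum. Across thousands of LLM checkpoints they found negative population curvature, usually below a tenth of the top curvature, that weakened as the LR decayed. One negative eigenvalue makes the frozen model unstable at every LR, yet the networks trained normally. They named this the Edge of Convexity and listed a theory for realistic training dynamics as an open problem.

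Their measurements raise three questions. (i) Noisy gradient methods escape saddle points, so why does negative curvature persist, and could another optimizer remove it? (ii) What determines its size? (iii) Why does it not destabilize the true run?

**Our Contributions.** We address these questions for smooth networks of any depth and width that contain a symmetric head (Definition 3.1).

- **Negative curvature is of first order in the gradient** (Theorem 4.1). The orbits of a head's symmetry group bend in opposite directions, so a gradient of either sign produces negative curvature. This holds at every checkpoint and every LR.
- **No algorithm removes it** (Theorem 4.3). Making the Hessian positive semidefinite requires solving an equation for the population gradient exactly. For a Dirichlet-random data distribution, sampling error leaves a floor of order $n^{-1/2}$, in units of the head's gradient dispersion.
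- **Small-LR AdamW runs at EoC** (Theorems 5.2 and 5.4). With a slowly varying preconditioner and small weight decay, we prove a Gaussian limit law for the gradient with no assumption on the critical set. If the critical points are regular (Definition 5.3), the relative negative curvature is $o(1)$ and $\Omega(\sqrt\eta)$ at a typical step.
- **The divergence comes from freezing the Hessian** (Theorems 6.1 and 6.2). Near a regular point of a nondegenerate manifold of minimizers, and under a slightly stronger scaling, we find the limit law of the negative curvature. The frozen model becomes unstable on the time scale $\eta^{-3/2}$. The Jacobian of the true run stays bounded in mean square on the time scale $\eta^{-2}$.

The last two items concern $\eta\to0$ for a fixed model and batch size. Only Section 4 applies to training at EoS.

## 2 Related Work

**Negative Curvature in Neural Networks.** Negative Hessian eigenvalues were measured by Sagun et al. (2016) and Alain et al. (2019). Liu et al. (2022) showed that over-parameterized losses are typically nonconvex in every neighborhood of a minimizer, because the solution manifold is curved. Their argument is the closest precursor of ours. It finds some nonconvex points, whereas we bound the curvature at the points that an algorithm produces. Work on saddle escape (Ge et al., 2015; Fang et al., 2019) gives upper bounds on negative curvature at selected or averaged iterates.

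**Symmetry.** Differentiating a symmetry to obtain gradient and Hessian identities is standard; see Kunin et al. (2021). Silverstein et al. (2026) study the effect of the rotational symmetries of attention heads on optimization. We use these identities to obtain a bound that does not depend on the sign of the gradient.

**Fluctuations at a Constant LR.** Li and Wu (2026) obtain Gaussian mixture approximations for the iterates when there are finitely many hyperbolic equilibria, a condition that continuous symmetry excludes. At flat minima the iterates can have non-Gaussian limits (Zhang et al., 2026). Theorem 5.2 concerns the gradient instead, and allows any critical set. Its proof uses a fluctuation–dissipation identity of the kind derived by Yaida (2019). Section 6 uses the limit map of gradient flow, following Li, Wang and Arora (2022) and, for Adam, Li, Wen and Lyu (2025).

**Comparison with Cai et al. (2026).** They define and measure EoC, and prove that a frozen quadratic diverges once it has negative curvature. We use their definitions and prove results about the network and the unfrozen optimizer. Our results are consistent with Meterez et al. (2026), who find that a convex Gauss–Newton quadratic predicts LLM training over long windows.

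## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The relation $a\asymp b$ means that $a$ and $b$ agree up to constant factors.

**Problem Setup.** Samples lie in a finite set $\mathcal X$, such as the token sequences of a fixed length. Each loss $\ell(\cdot;x)$ is $C^\infty$ on an open set $\Omega\subseteq\mathbb R^d$. For a data distribution $D$, let $L=\mathbb E_{x\sim D}\,\ell(\cdot;x)$ and $H=\nabla^2L$. Batches are i.i.d. and of fixed size. The batch gradient at $\theta_t$ is $g_t$, with mean $\nabla L(\theta_t)$ and covariance $\Sigma(\theta_t)$. We study the adaptive gradient method
$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)\,g_t\odot g_t,\\
\theta_{t+1}&=\theta_t-\eta P(v_{t+1})^{-1}m_{t+1}-\eta\lambda\theta_t .
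\end{aligned}\tag{AGM}
$$
Here $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $\lambda\ge0$. The matrix $P(v)$ is positive definite, locally $\frac12$-Hölder on $[0,\infty)^d$ and smooth on $(0,\infty)^d$. We write $Q=P^{-1}$. The choice $P(v)=\operatorname{diag}(\sqrt v+\epsilon)$ with $\epsilon>0$ is AdamW without bias correction, and $P=I$ is SGD with momentum.

**Edge of Convexity.** Following Cai et al. (2026), the effective curvature and the *saddleness* are
$$A=P^{-1/2}HP^{-1/2}+\lambda I,\qquad \nu=\frac{\max\{0,-\lambda_{\min}(A)\}}{\lambda_{\max}(A)} .$$
We set $\nu=\infty$ if $\lambda_{\max}(A)\le0$. A checkpoint is at EoC when $\nu$ is positive and small.

**Definition 3.1 (Symmetric head).** A symmetric head is a block of parameters of one of the following two types. We assume that its symmetries preserve $\Omega$. Each type has a linear map $S_\theta$ acting on gradients $g\in\mathbb R^d$.

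(a) A *product head* consists of a matrix $U$ with $r\ge3$ columns and a matrix $V$ with $r$ rows, on which every $\ell(\cdot;x)$ depends only through $UV$. With $g_U$ the $U$-block of $g$, set
$$S_\theta g=\frac{2\operatorname{vec}(U^\top g_U)}{3\sqrt r\,(\|U\|^2+\|V\|^2)},$$
and $S_\theta=0$ if $U=0$ and $V=0$.

(b) A *normalized rotary head* consists of two matrices, nonzero on $\Omega$, each with an even number $r\ge4$ of rows. Every $\ell(\cdot;x)$ is unchanged when both are multiplied by the same positive number, and when rows $2j-1,2j$ of both are rotated by the same angle. Let $\theta^{(j)}$ be $\theta$ with all entries outside these rows set to zero, and set
$$S_\theta g=\frac{(\langle\theta^{(j)},g\rangle)_{j\le r/2}}{r\max_j\|\theta^{(j)}\|^2}.$$

The output and value matrices of a standard attention head form a product head, also when the head is gated by a scalar. The query and key matrices are of type (b) under rotary embeddings and exact QK-normalization with a scalar gain, whatever gating is used. The rest of the network is arbitrary.

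## 4 Negative Curvature at Any Checkpoint

### 4.1 Pointwise Bounds

**Theorem 4.1.** For every data distribution, every symmetric head and every $\theta\in\Omega$,
$$\lambda_{\min}(H(\theta))\le-\|S_\theta\nabla L(\theta)\|,\qquad \lambda_{\min}(A)\le\lambda-\frac{\|S_\theta\nabla L(\theta)\|}{\|P\|}.$$
Moreover, suppose there are $h$ disjoint product heads of width $r$ such that, for each of them, $K=U^\top\nabla_UL$ has no eigenvalue in common with $-K$. Then $H(\theta)$ has at least $h\lfloor r^2/4\rfloor$ negative eigenvalues.

Thus $H\succeq0$ requires the $r^2$ equations $U^\top\nabla_UL=0$ to hold exactly in every product head.

The theorem also connects the two edges. Suppose that full-batch training with constant $P$ and $\lambda=0$ oscillates as $\theta_t=\bar\theta+(-1)^t\delta$. Then (AGM) gives $\nabla L(\theta_t)=(-1)^t\Lambda P\delta$ for $t\ge1$, where $\Lambda=\frac{2(1+\beta_1)}{(1-\beta_1)\eta}$ is the EoS value of $\lambda_{\max}(A)$. Hence
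$$-\lambda_{\min}(A)/\Lambda\ge\|S_{\theta_t}P\delta\|/\|P\|$$
at both ends of the oscillation.

In the other direction, negative curvature is small whenever little loss can be gained nearby. This is a classical fact about nonnegative functions (cf. Fefferman and Phong, 1978).

**Proposition 4.2.** Suppose $\|\nabla^4L\|\le M$ on a closed ball in $\Omega$ with center $\theta$ and radius $\rho$, where $M>0$. Let $\Delta$ be $L(\theta)$ minus the minimum of $L$ on the ball. Then
$$-\lambda_{\min}(H(\theta))\le\max\{\sqrt{2M\Delta/3},\,4\Delta/\rho^2\}.$$

Both proofs are in Appendix A.

### 4.2 A Lower Bound for Every Algorithm

Fix a reference distribution $D_0$ with full support and an integer $n\ge2$. Draw $D\sim\operatorname{Dirichlet}(nD_0)$. This changes the mean of any fixed bounded statistic by $O(n^{-1/2})$ in root mean square. An algorithm receives $x_1,\dots,x_n$, drawn i.i.d. from $D$, and returns $\hat\theta\in\Omega$. It may be randomized, know $D_0$ and use unlimited computation.

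**Theorem 4.3.** Fix a symmetric head. Let $s_i=S_{\hat\theta}\nabla\ell(\hat\theta;x_i)$, let $\bar s$ be their mean, and let $\hat\sigma^2=\frac1n\sum_i\|s_i-\bar s\|^2$. There is a universal constant $C$ such that, for every network, every algorithm and every $\varepsilon>0$,
$$\mathbb P\Big[\lambda_{\min}(H(\hat\theta))\le-\frac{\varepsilon\hat\sigma}{\sqrt{n+1}}\Big]\ge1-C\varepsilon .$$
Here $H$ is the population Hessian under $D$, and the probability is over $D$, the samples and the algorithm. In particular, for each algorithm and each $\varepsilon$ the bound holds for some fixed $D$.

The proof is in Appendix B. The theorem covers AdamW at any LR, Muon, LR decay and weight averaging. The exponent $1/2$ is optimal. Since $\mathcal X$ is finite, the empirical and population Hessians differ by $O_{\mathbb P}(n^{-1/2})$ uniformly on a compact set. Every local minimizer of the empirical loss in that set therefore has $\lambda_{\min}(H)\ge-O_{\mathbb P}(n^{-1/2})$.

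## 5 Adaptive Gradient Methods at the Edge of Convexity

Theorem 4.1 reduces EoC to a question about the population gradient along the run. We answer it for a small constant LR. Fix any compact set $\Theta\subset\Omega$, and let $\zeta$ be the first time that $\theta_t\notin\Theta$. For a horizon $T=T(\eta)$, let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run.

**Assumption 5.1.** As $\eta\to0$, the loss, the batch size, $\beta_1$ and $P(\cdot)$ are fixed, $\theta_0\in\Theta$, and $(m_0,v_0)$ is bounded. Moreover,
$$1-\beta_2=o(\eta),\qquad\lambda=o(\sqrt\eta),\qquad\eta T\to\infty,\qquad\mathbb E[L(\theta_0)-L(\theta_{T\wedge\zeta})]\le o(\eta^2T).$$

The last two conditions hold from every initialization when $\eta^2T\to\infty$. The condition on $\lambda$ makes weight decay small compared with the negative curvature, as it is in the measurements of Cai et al. (2026).

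### 5.1 The Gradient Is Asymptotically Gaussian

At a point $(\theta,v)$, choose a basis with $He_i=\mu_iPe_i$ and $e_i^\top Pe_j=\mathbf 1_{i=j}$. Define the matrix $\Xi(\theta,v)$ by
$$e_i^\top\Xi e_j=\frac{\mu_i\mu_j}{\mu_i+\mu_j}\,e_i^\top\Sigma e_j\quad\text{if }\mu_i,\mu_j>0,\qquad e_i^\top\Xi e_j=0\quad\text{otherwise}.$$

**Theorem 5.2.** Under Assumption 5.1, the laws of $(\theta_\tau,v_\tau,\nabla L(\theta_\tau)/\sqrt\eta)$ restricted to the event $\{\tau<\zeta\}$ are tight as $\eta\to0$. Under every subsequential limit, with coordinates $(\theta,v,z)$, the following hold almost everywhere.

1. $\nabla L(\theta)=0$.
2. $\Sigma e_i=0$ whenever $\mu_i<0$.
3. The conditional law of $z$ given $(\theta,v)$ is $\mathcal N(0,\Xi(\theta,v))$.

The theorem uses no symmetry. It allows degenerate saddles, singular sets of minimizers and singular noise.

### 5.2 Saddleness Is Small and Persistent

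**Definition 5.3.** A critical point $\theta$ is *regular* if $\ker\Sigma(\theta)\subseteq\ker H(\theta)$ and some symmetric head has $S_\theta H(\theta)\ne0$. It is a *Morse–Bott minimizer* if the critical points near $\theta$ form a smooth manifold $\Gamma$ of local minimizers, along which $\ker H$ equals the tangent space of $\Gamma$.

The first condition for regularity says that noise reaches every curved direction. It holds, for example, when a likelihood model matches the data, since $\Sigma$ is then proportional to $H$. The second says that one head is active. For a product head, it suffices that rescaling the head's output changes the loss at second order.

**Theorem 5.4 (Edge of Convexity).** Let Assumption 5.1 hold, and let every critical point in $\Theta$ be regular. Write $\nu_t$ for the saddleness at step $t$. For every $\delta>0$,
$$\lim_{c\downarrow0}\ \limsup_{\eta\to0}\ \mathbb P\big[\tau<\zeta,\ \nu_\tau\notin[c\sqrt\eta,\ \delta]\big]=0 .$$
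If these critical points are also Morse–Bott minimizers, the same holds with $\delta$ replaced by $\sqrt\eta/c$.

The probability above is the expected fraction of the $T$ steps that precede the exit from $\Theta$ and violate the bounds. Both theorems are proved in Appendix C.

## 6 Stability of the True Dynamics

Fix a Morse–Bott minimizer $\theta_\star$, with manifold $\Gamma$ and loss $L_\star$. Fix $v_\star\in(0,\infty)^d$ and $a>0$. Throughout this section the loss, the batch size, $\beta_1$ and $P(\cdot)$ are fixed, and
$$1-\beta_2\le a\eta^2,\qquad\lambda\le a\eta,\qquad\|m_0\|\le a .$$
Let $\rho_0$ be the distance from $(\theta_0,v_0)$ to $(\theta_\star,v_\star)$. Let $\zeta_\rho$ be the first time that $(\theta_t,v_t)$ is at distance at least $\rho$ from $(\theta_\star,v_\star)$.

We compare two Jacobians, each taken with the batches and $(m_0,v_0)$ held fixed. The first is $J_t=\partial\theta_t/\partial\theta_0$ for (AGM), including the response of the momentum and the preconditioner. The second, $J_t^{\rm quad}$, is the derivative with respect to the initial displacement in the frozen model of Cai et al. (2026). That model fixes $P=P(v_0)$ and replaces each batch loss by its quadratic expansion at $\theta_0$.

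**Theorem 6.1.** There are $\rho,C>0$ such that the following hold for all small $\eta$, all starts with $\rho_0<\rho$, and all $t\ge1$.

1. $\mathbb P[\zeta_\rho\le t]\le C(\rho_0^2+\eta^2t)$ and $\mathbb E[(L(\theta_t)-L_\star)\mathbf 1_{t<\zeta_\rho}]\le C(\rho_0^2+\eta)$.
2. $\mathbb E[\|J_t\|^2\mathbf 1_{t<\zeta_\rho}]\le Ce^{C\eta^2t}$.
3. For fixed $c>0$ and $\eta$ small enough in terms of $c$, if $\lambda_{\min}(A)\le-c\sqrt\eta$ at the start, then $\mathbb E\|J_t^{\rm quad}\|^2\ge\exp\big(\tfrac12c(1-\beta_1)\eta^{3/2}t\big)$.

The next theorem shows that the hypothesis of part 3 is typical. Let $\mathrm{II}$ be the second fundamental form of $\Gamma$. That is, $\mathrm{II}(u,u)$ is the normal acceleration of a curve in $\Gamma$ with velocity $u$.

**Theorem 6.2 (Limit law of the saddleness).** Suppose also that $\theta_\star$ is regular, $\rho_0=O(\sqrt\eta)$, $\eta T\to\infty$ and $\eta^2T\to0$. Then, in distribution,
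$$\frac{\nu_\tau}{\sqrt\eta}\ \longrightarrow\ \frac{\max\{\langle z,\mathrm{II}(u,u)\rangle:\ u\in T_{\theta_\star}\Gamma,\ u^\top Pu=1\}}{\lambda_{\max}(P^{-1/2}HP^{-1/2})},\qquad z\sim\mathcal N(0,\Xi),$$
with all matrices evaluated at $(\theta_\star,v_\star)$. The limit is almost surely positive.

For example, restart from a typical checkpoint of such a run and take $t=\lceil\eta^{-7/4}\rceil$ steps. The mean-square sensitivity of the frozen model is $\exp(\Omega(\eta^{-1/4}))$. The true run stays in the neighborhood with probability tending to one, and its sensitivity there is $O(1)$. The reason is that the tangential curvature is linear in the gradient, to leading order. It averages out along the run, while the frozen model keeps one sample of it forever.

This also suggests a better point at which to expand the loss.

**Corollary 6.3.** If $\rho_0=O(\sqrt\eta)$ and $N=\lceil\eta^{-4/3}\rceil$, then the average $\bar\theta=\frac1N\sum_{t<N}\theta_t$ satisfies $\lambda_{\min}(H(\bar\theta))\ge-O_{\mathbb P}(\eta^{2/3})$.

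The proofs are in Appendix D.

## 7 Conclusion

One symmetric head turns a nonzero head gradient into negative curvature. Sampling error keeps that gradient from vanishing, and at a small constant LR its size is $\sqrt\eta$ under our regularity condition. Near a nondegenerate manifold of minimizers, the resulting curvature destabilizes the frozen model long before it can affect the true run.

Three questions remain. (i) We do not have a limit law at EoS, or for fixed $\beta_2$ and $\lambda$. (ii) At singular minimizers our upper bound on the saddleness is $o(1)$, and we do not know whether $O(\sqrt\eta)$ holds there. (iii) Theorem 4.1 is a lower bound on negative curvature. How much of the curvature measured in LLMs it accounts for is an experimental question.

## A Proofs of the Pointwise Bounds

### A.1 Proof of Theorem 4.1

If $L$ is constant along a curve $\theta(s)$ through $\theta$, then differentiating twice gives
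$$\langle\nabla L,\theta'\rangle=0,\qquad\theta'^\top H\theta'=-\langle\nabla L,\theta''\rangle.\tag{1}$$
We choose a symmetry curve whose acceleration is aligned with the gradient.

**Step 1. The curvature of a product head.** For $X\in\mathbb R^{r\times r}$, take the curve $(Ue^{sX},e^{-sX}V)$. At $s=0$, its velocity is $u_X=(UX,-XV)$ and its acceleration is $(UX^2,X^2V)$. The first identity in (1) gives $\langle\nabla_VL,YV\rangle=\langle\nabla_UL,UY\rangle=\langle K,Y\rangle$ for every $Y$, where $K=U^\top\nabla_UL$. Taking $Y=X^2$ in the second identity, we obtain
$$u_X^\top Hu_X=-2\langle K,X^2\rangle,\qquad\|u_X\|^2\le(\|U\|^2+\|V\|^2)\|X\|_F^2.\tag{2}$$

**Step 2. Choose $X$.** Suppose $K\ne0$. Take unit vectors $a,b$ with $a^\top Kb=\|K\|$. Since $r\ge3$, there is a unit vector $c$ orthogonal to both. Put $\alpha=a^\top b$ and $\kappa=c^\top Kc/\|K\|$, which lie in $[-1,1]$. The matrices
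$$ab^\top,\qquad cc^\top,\qquad(ac^\top+cb^\top)/\sqrt2$$
have unit Frobenius norm. Their squares are $\alpha ab^\top$, $cc^\top$ and $(ab^\top+\alpha cc^\top)/2$. The corresponding values of $\langle K,X^2\rangle/\|K\|$ are $\alpha$, $\kappa$ and $(1+\alpha\kappa)/2$. If the first two are below $1/3$, then $\alpha\kappa\ge-1/3$, so the third is at least $1/3$. By (2) and $\|K\|\ge\|K\|_F/\sqrt r$,
$$\lambda_{\min}(H)\le-\frac{2\|K\|}{3(\|U\|^2+\|V\|^2)}\le-\|S_\theta\nabla L\|.$$
If $K=0$, we need a nonzero direction of zero curvature. The direction $(U,-V)$ works unless both matrices vanish. In that case any change of $U$ alone works.

**Step 3. Normalized rotary heads.** Put $K_j=\langle\theta^{(j)},\nabla L\rangle$. Scale invariance gives $\sum_jK_j=0$. The rotation of pair $j$ has speed $\|\theta^{(j)}\|$ and acceleration $-\theta^{(j)}$, so $\theta'^\top H\theta'=K_j$ by (1). The negative entries among these $r/2$ numbers sum to $-\frac12\sum_j|K_j|$. Hence some $j$ with $\theta^{(j)}\ne0$ has $K_j\le-\frac1r(\sum_iK_i^2)^{1/2}$. Dividing by $\|\theta^{(j)}\|^2$ proves the bound on $\lambda_{\min}(H)$.

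For either type, the bound on $A$ follows from $\lambda_{\min}(A)=\lambda+\min_{u\neq0}u^\top Hu/u^\top Pu$ and $u^\top Pu\le\|P\|\|u\|^2$.

**Step 4. Count the negative eigenvalues.** The quadratic form in (2) has polarization $-\operatorname{tr}((K^\top X+XK^\top)Y)$. It is nondegenerate when $K$ and $-K$ share no eigenvalue, because the Sylvester map $X\mapsto K^\top X+XK^\top$ is then invertible. It vanishes on the block matrices $X=\begin{pmatrix}0&Y\\0&0\end{pmatrix}$ with $Y$ of size $\lfloor r/2\rfloor\times\lceil r/2\rceil$, since these satisfy $X^2=0$.

A nondegenerate form that vanishes on a subspace of dimension $k$ is negative definite on some subspace of dimension $k$. Here $k=\lfloor r^2/4\rfloor$. Moving all $h$ heads simultaneously in (1) gives the direct sum of their forms, which is negative definite on a subspace of dimension $hk$. The velocity map is injective on that subspace, so $H$ is negative definite on its image. ∎

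### A.2 Proof of Proposition 4.2

Suppose $\kappa=-\lambda_{\min}(H(\theta))>0$, with unit eigenvector $u$. For $0\le s\le\rho$,
$$-2\Delta\le L(\theta+su)+L(\theta-su)-2L(\theta)\le-\kappa s^2+Ms^4/12 .$$
Take $s^2=\min\{6\kappa/M,\rho^2\}$. The right side is then at most $-\kappa s^2/2$, so $\kappa s^2\le4\Delta$. The two possible values of $s^2$ give the two terms of the bound. ∎

## B Proof of Theorem 4.3

We show that, given everything the algorithm has seen, the population head gradient is unlikely to lie in a small ball.

**Step 1. The posterior.** Condition on the samples and on the algorithm's randomness. This fixes $\hat\theta$, the $s_i$ and $\hat\sigma$. The conditional law of $D$ is $\operatorname{Dirichlet}(nD_0+\sum_i\delta_{x_i})$.

Realize it by normalizing $\sum_iE_i\delta_{x_i}+\sum_xG_x\delta_x$, with independent variables $E_i\sim\operatorname{Exp}(1)$ and $G_x\sim\operatorname{Gamma}(nD_0(x),1)$. Then
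$$D=W\sum_iw_i\delta_{x_i}+(1-W)D',\qquad W\sim\operatorname{Beta}(n,n),$$
where $D'$ is a random distribution and $w_i=E_i/\sum_jE_j$. The vector $w$ is uniform on the simplex and independent of $(W,D')$. Its entries are the Bayesian bootstrap weights of Rubin (1981).

**Step 2. The small-ball probability.** Condition also on $(W,D')$. Then $S_{\hat\theta}\nabla L(\hat\theta)=W(\sum_iw_is_i+b)$ for a fixed vector $b$. The covariance of $w$ is $(nI-\mathbf 1\mathbf 1^\top)/(n^2(n+1))$. Therefore the quadratic polynomial $f(w)=\|\sum_iw_is_i+b\|^2$ satisfies $\mathbb Ef\ge\hat\sigma^2/(n+1)$. If $\hat\sigma>0$, Lemma E.1 gives
$$\mathbb P\Big[\|S_{\hat\theta}\nabla L(\hat\theta)\|<\frac{\varepsilon\hat\sigma}{\sqrt{n+1}}\ \Big|\ W,D'\Big]\le\frac{C_0\varepsilon}{W}.$$
If $\hat\sigma=0$, the event is empty. Finally, $\mathbb E[1/W]=(2n-1)/(n-1)\le3$. Removing the conditioning and applying Theorem 4.1 proves the claim with $C=3C_0$. ∎

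## C Proofs for a Small Constant LR

We write $\mathbb E_t$ for expectation given the run up to step $t$, and $\Delta$ for a one-step increment.

### C.1 Proof of Theorem 5.2

A stationarity equation determines the gradient in the directions of positive curvature. An energy balance then shows that these directions account for its entire second moment.

Up to time $\zeta$, the variables $m_t$ and $v_t$ are bounded, and for small $\eta$ the iterates lie in a fixed compact subset of $\Omega$. All estimates below are uniform over $t<\zeta$. For a process $F_t$, write
$$\operatorname{Av}[F]=\frac1T\sum_{t<T}\mathbb E[F_t\mathbf 1_{t<\zeta}].$$

**Step 1. Remove the momentum.** We use the usual auxiliary sequence for momentum methods. Let $Q_t=Q(v_t)$ and
$$y_t=\theta_t-\frac{\eta\beta_1}{1-\beta_1}Q_tm_t,\qquad z_t=\frac{\nabla L(y_t)}{\sqrt\eta}.$$
Substitution in (AGM) gives the exact identity
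$$\Delta y_t=-\eta Q_tg_t-\frac{\eta}{1-\beta_1}(Q_{t+1}-Q_t)m_{t+1}-\eta\lambda\theta_t.\tag{3}$$
We have $y_t-\theta_t=O(\eta)$ and $\Delta v_t=o(\eta)$. Hölder continuity gives $\Delta Q_t=o(\sqrt\eta)$. Put $\xi_t=g_t-\nabla L(\theta_t)$, and evaluate $H,\Sigma,Q$ at $(\theta_t,v_t)$. Then
$$\Delta y_t=-\eta^{3/2}Qz_t-\eta Q\xi_t+o(\eta^{3/2}),\qquad\Delta z_t=-\eta HQz_t-\sqrt\eta\,HQ\xi_t+o(\eta).\tag{4}$$
Since $\sqrt\eta\|z_t\|=O(1)$, we also have $\Delta y_t=O(\eta)$ and $\Delta z_t=O(\sqrt\eta)$.

**Step 2. The energy balance.** A second-order expansion of $L$ and (4) give
$$\eta^{-2}\,\mathbb E_t\Delta L(y_t)=-z_t^\top Qz_t+\tfrac12\operatorname{tr}(HQ\Sigma Q)+o(1)(1+\|z_t\|).$$
Sum this up to $T\wedge\zeta$. Replacing $L(y)$ by $L(\theta)$ at the two endpoints costs $O(\eta)=o(\eta^2T)$. By Assumption 5.1,
$$\operatorname{Av}[z^\top Qz]\le\tfrac12\operatorname{Av}[\operatorname{tr}(HQ\Sigma Q)]+o(1)(1+\operatorname{Av}\|z\|).$$
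As $Q$ is uniformly positive definite, it follows that $\operatorname{Av}\|z\|^2=O(1)$. Since $z_t-\nabla L(\theta_t)/\sqrt\eta=O(\sqrt\eta)$, this proves tightness and part 1.

Let $\pi$ be a subsequential limit, a measure of mass at most one. It is also the limit for the variables $(y_\tau,v_\tau,z_\tau)$. Lower semicontinuity gives
$$\int z^\top Qz\,d\pi\le\frac12\int\operatorname{tr}(HQ\Sigma Q)\,d\pi.\tag{5}$$

**Step 3. The stationarity equation.** Fix $u\in\mathbb R^d$ and a smooth, compactly supported function $f$. Let $F_t=f(y_t,v_t)e^{i\langle u,z_t\rangle}$. The increment of $f(y_t,v_t)$ is $O(\eta)$, and by (4) its conditional mean is $o(\eta)(1+\|z_t\|)$. Its product with the increment of the exponential is $O(\eta^{3/2})$. Expanding the exponential to second order therefore yields
$$\eta^{-1}\mathbb E_t\Delta F_t=-F_t\Big(i\langle QHu,z_t\rangle+\tfrac12\|\Sigma^{1/2}QHu\|^2\Big)+o(1)(1+\|z_t\|).$$
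The average of the left side telescopes to $O(1/(\eta T))=o(1)$. The second-moment bound makes the right side uniformly integrable. Hence
$$\int f(\theta,v)\,e^{i\langle u,z\rangle}\Big(i\langle QHu,z\rangle+\tfrac12\|\Sigma^{1/2}QHu\|^2\Big)\,d\pi=0 .$$

Let $\varphi$ be the characteristic function of $z$ given $(\theta,v)$ under $\pi$. By (5), it is continuously differentiable for almost every $(\theta,v)$. Since $f$ is arbitrary, almost every $(\theta,v)$ satisfies
$$\langle QHu,\nabla\varphi(u)\rangle=-\tfrac12\|\Sigma^{1/2}QHu\|^2\varphi(u)$$
for all rational $u$, and then for all $u$ by continuity. Along the curve $u_s=e^{-sQH}u$, this integrates to
$$\varphi(u_s)=\varphi(u)\exp\Big(\frac12\int_0^s\|\Sigma^{1/2}QHu_{s'}\|^2\,ds'\Big).\tag{6}$$

**Step 4. Directions of nonzero curvature.** Recall that $QHe_j=\mu_je_j$. If $\mu_j<0$, take $u=\varepsilon e_j$ with $\varepsilon>0$ so small that $\varphi(u)\ne0$. The integrand in (6) is $\varepsilon^2\mu_j^2e^{2|\mu_j|s'}e_j^\top\Sigma e_j$. Since $|\varphi|\le1$, we must have $\Sigma e_j=0$. This is part 2.

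If $u$ lies in the span of the $e_j$ with $\mu_j>0$, then $u_s\to0$. Letting $s\to\infty$ in (6) and evaluating the integral in the basis $(e_j)$ gives
$$\varphi(u)=\exp(-\tfrac12u^\top\Xi u).\tag{7}$$

**Step 5. The remaining directions.** We have $Q=\sum_je_je_j^\top$, so $z^\top Qz=\sum_j\langle e_j,z\rangle^2$ and $\operatorname{tr}(HQ\Sigma Q)=\sum_j\mu_je_j^\top\Sigma e_j$. By (7) and part 2,
$$\sum_{\mu_j>0}\mathbb E[\langle e_j,z\rangle^2\mid\theta,v]=\frac12\sum_{\mu_j>0}\mu_je_j^\top\Sigma e_j=\frac12\operatorname{tr}(HQ\Sigma Q).$$
Thus the positive directions alone give equality in (5). It follows that $\langle e_j,z\rangle=0$ almost everywhere for all $j$ with $\mu_j\le0$. Together with (7), this proves part 3. ∎

### C.2 Proof of Theorem 5.4

It suffices to show that the probability tends to zero along any sequences $c_k\to0$ and $\eta_k\to0$ for which the laws in Theorem 5.2 converge. Call the limit $\pi$.

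**Step 1. The limiting Hessian.** At a regular point, $\Sigma e_j=0$ implies $\mu_j=0$. Part 2 of Theorem 5.2 therefore gives $H\succeq0$ almost everywhere. The critical points in $\Theta$ form a compact set on which $H\ne0$. So there is $b>0$ with $\max_j\mu_j\ge2b$ almost everywhere.

The closed set $\{\max_j\mu_j\le b\}\cup\{\min_j\mu_j\le-b\delta\}$ is thus $\pi$-null, and its probability along the sequence tends to zero. Outside this set, $\lambda_{\max}(A)\ge b$ and $\nu\le\delta$.

**Step 2. The limiting head gradient is nonzero.** When $H\succeq0$,
$$u^\top\Xi u=\int_0^\infty\|\Sigma^{1/2}QHe^{-sQH}u\|^2ds\qquad\text{for every }u .$$
If this vanishes, then $\Sigma QHu=0$. Regularity gives $HQHu=0$, and hence $Hu=0$. So the range of $\Xi$ contains that of $H$. For a head with $S_\theta H\ne0$, the Gaussian vector $S_\theta z$ has nonzero covariance, and it is nonzero almost surely. Therefore the function
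$$\gamma(\theta,v,z)=\max_{\text{heads}}\|S_\theta z\|/\|P(v)\|$$
is positive almost everywhere. It is also lower semicontinuous.

**Step 3. The lower bound.** Before time $\zeta$, we have $\lambda_{\max}(A)\le b'$ for a constant $b'$. By Theorem 4.1, the event $\nu_\tau<c_k\sqrt{\eta_k}$ forces
$$\gamma\big(\theta_\tau,v_\tau,\nabla L(\theta_\tau)/\sqrt{\eta_k}\big)\le b'c_k+\lambda/\sqrt{\eta_k},$$
and the right side tends to zero. The sets $\{\gamma\le\varepsilon\}$ are closed. So the upper limit of the probability of this event is at most $\pi\{\gamma\le\varepsilon\}$ for every $\varepsilon>0$. It is zero by Step 2.

**Step 4. Morse–Bott minimizers.** Near such a minimizer, Taylor expansion at the nearest point of $\Gamma$ gives
$$\operatorname{dist}(\theta,\Gamma)^2\asymp\|\nabla L(\theta)\|^2\asymp L(\theta)-L_\star,\qquad-\lambda_{\min}(H(\theta))\le C\|\nabla L(\theta)\|,\tag{8}$$
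where $L_\star$ is the loss at the minimizer. By compactness, the last inequality holds on all of $\Theta$ with a larger $C$. Outside the set of Step 1, we get $\nu_\tau\le C'\|\nabla L(\theta_\tau)\|$. Tightness of $\nabla L(\theta_\tau)/\sqrt\eta$ gives the final assertion. ∎

## D Proofs near a Manifold of Minimizers

In this appendix, $C$ denotes constants that do not depend on $\eta$ or $t$.

### D.1 Proof of Theorem 6.1

We measure perturbations in a norm that depends on the current point. In this norm, the mean dynamics expand at a rate that is only quadratic in the gradient. The decrease of the loss then compensates for that expansion.

**Step 1. The slow variables.** Let $p=(y,v)$, with $y$ as in (3), and let $p_\star=(\theta_\star,v_\star)$. The pair $(p,m)$ determines the state of (AGM), and $m$ is bounded up to time $\zeta_\rho$. A prime denotes the next step, and $L_{\mathcal B}$ is the current batch loss. By (3) and the bounds on $1-\beta_2$ and $\lambda$,
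$$p'=p+\eta\,b_{\mathcal B}(p)+\eta^2R(p,m),\qquad b_{\mathcal B}(p)=(-Q(v)\nabla L_{\mathcal B}(y),\,0),$$
where $R$ and its first derivatives are bounded uniformly in $\eta$ and $\mathcal B$. By Taylor's formula, every $C^3$ map $\Psi$ satisfies
$$\Psi(p')=\Psi(p)+\eta\,D\Psi(p)\,b_{\mathcal B}(p)+\eta^2R_\Psi(p,m),\tag{9}$$
where $R_\Psi$ has the same boundedness property.

The mean field $b=(-Q\nabla L,0)$ vanishes on the manifold $\{y\in\Gamma\}$. Its linearization there is $\operatorname{diag}(-QH,0)$. Lemma E.2 therefore gives a $C^3$ map $\Phi$ near $p_\star$, the $y$-component of the limit of the flow, such that
$$D\Phi\cdot b=0,\qquad\Phi(y,v)=y\quad\text{for }y\in\Gamma .$$
Choose $\rho$ so small that (8) and all local estimates below hold within distance $2\rho$ of $p_\star$. For small $\eta$, the point $p_t$ lies in this ball for all $t\le\zeta_\rho$.

**Step 2. Exit time and loss.** Let
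$$\mathcal U(p)=\|\Phi(p)-\theta_\star\|^2+\|v-v_\star\|^2+L(y)-L_\star .$$
We have $\|y-\Phi(p)\|\le C\operatorname{dist}(y,\Gamma)$, so (8) gives $\mathcal U(p)\asymp\|p-p_\star\|^2$. By (9),
$$\mathbb E_t\Delta\mathcal U=-\eta\nabla L^\top Q\nabla L+O(\eta^2)\le C\eta^2 .$$
Summing up to $t\wedge\zeta_\rho$ gives
$$\mathbb E\|p_{t\wedge\zeta_\rho}-p_\star\|^2\le C(\rho_0^2+\eta^2t).\tag{10}$$
At the exit time, $\|p-p_\star\|\ge\rho/2$. Markov's inequality proves the exit bound.

Similarly, (8) and (9) give $\mathbb E_t[L(y')-L_\star]\le(1-\eta/C)(L(y)-L_\star)+C\eta^2$. Iterating on $\{t<\zeta_\rho\}$ and using $L(\theta_t)-L(y_t)=O(\eta)$ proves the rest of part 1.

**Step 3. A norm for perturbations.** Let $(\delta p,\delta m)$ be the derivative of $(p,m)$ with respect to $\theta_0$ in a fixed unit direction. Take $\Psi(p)=(\Phi(p),v,\nabla L(y))$, and put
$$q=H(y)\delta y,\qquad\mathcal W=\|D\Phi\,\delta p\|^2+\|\delta v\|^2+q^\top Q_\star q,\qquad Q_\star=Q(v_\star).$$
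Thus $\mathcal W$ is a fixed squared norm of $D\Psi\,\delta p$. The map $D\Psi(p_\star)$ is injective. Indeed, $\delta v=0$ and $q=0$ force $\delta y$ to be tangent to $\Gamma$, and then $D\Phi\,\delta p=\delta y$. Hence $\mathcal W\asymp\|\delta p\|^2$ near $p_\star$.

We claim that, for some $c_1>0$,
$$q^\top Q_\star H(y)Q(v)\,q\ge c_1\|q\|^2-C\|\nabla L(y)\|^2\|\delta p\|^2.\tag{11}$$
At $p_\star$, the quadratic form on the left is positive definite on the range of $H(\theta_\star)$. Let $\bar y$ be the point of $\Gamma$ nearest to $y$. The range of $H(\bar y)$ varies continuously, because the rank is constant on $\Gamma$. So near $p_\star$ the form is uniformly positive definite on that range. Finally, $\|q-H(\bar y)\delta y\|\le C\|\nabla L(y)\|\|\delta p\|$ by (8). Young's inequality now gives (11).

**Step 4. One step of the perturbation.** We have $D\Psi\cdot b=(0,0,-HQ\nabla L)$. Its derivative in the direction $\delta p$ is
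$$\big(0,\ 0,\ -HQq+O(\|\nabla L\|\|\delta p\|)\big).$$
Set
$$\mathcal R=\eta^2\|\delta p\|^2+\eta^2\|\delta p\|\|\delta m\|+\eta^4\|\delta m\|^2 .$$
Differentiate (9) in the direction $(\delta p,\delta m)$ and expand the squared norm. This gives $|\Delta\mathcal W|\le C(\eta\|\delta p\|^2+\mathcal R)$ and
$$\mathbb E_t\Delta\mathcal W\le-2\eta\,q^\top Q_\star HQq+C\eta\|q\|\|\nabla L\|\|\delta p\|+C\mathcal R\le C_1\eta\|\nabla L\|^2\mathcal W+C\mathcal R .$$
The second inequality uses (11) and Young's inequality.

Let $G=e^{k(L(y)-L_\star)}$, where the constant $k$ is so large that $kQ\succeq C_1I$ on the ball. By (9), $\Delta G=O(\eta)$ and $\mathbb E_t\Delta G\le-C_1\eta\|\nabla L\|^2G+C\eta^2$. The terms of order $\eta$ cancel in the product:
$$\mathbb E_t\Delta(G\mathcal W)=G\,\mathbb E_t\Delta\mathcal W+\mathcal W\,\mathbb E_t\Delta G+\mathbb E_t[\Delta G\,\Delta\mathcal W]\le C\mathcal R.\tag{12}$$

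**Step 5. Include the momentum.** We have $\delta m'=\beta_1\delta m+(1-\beta_1)\nabla^2L_{\mathcal B}(\theta)\delta\theta$ and $\|\delta\theta\|\le C(\|\delta p\|+\eta\|\delta m\|)$. Convexity of the squared norm gives
$$\|\delta m'\|^2\le(\beta_1+C\eta^2)\|\delta m\|^2+C\|\delta p\|^2 .$$
Let $\mathcal V=G\mathcal W+\eta^2\|\delta m\|^2$. Combining the last bound with (12), we get, for small $\eta$,
$$\mathbb E_t\Delta\mathcal V\le\eta^2\Big(C\|\delta p\|^2+C\|\delta p\|\|\delta m\|-\tfrac{1-\beta_1}2\|\delta m\|^2\Big)\le C\eta^2\mathcal V .$$
Initially $\delta m=0$, $\delta v=0$ and $\|\delta y\|=1$, so $\mathcal V_0\le C$. Hence $\mathbb E[\mathcal V_t\mathbf 1_{t<\zeta_\rho}]\le Ce^{C\eta^2t}$. Since $\|\delta\theta\|^2\le C\mathcal V$, summing over an orthonormal basis of initial directions proves part 2.

**Step 6. The frozen model.** Put $\gamma=-\lambda_{\min}(A)$, and choose a unit vector $e$ with $He=-(\gamma+\lambda)Pe$. The batches are independent, so the mean perturbation follows the frozen recursion with the population Hessian. Starting from $e$, it has displacement $x_te$ and momentum $-w_tPe$, where $x_0=1$, $w_0=0$ and
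$$w_{t+1}=\beta_1w_t+(1-\beta_1)(\gamma+\lambda)x_t,\qquad x_{t+1}=(1-\eta\lambda)x_t+\eta w_{t+1}.$$
Both sequences are nonnegative. Since $\gamma\ge c\sqrt\eta$ and $\lambda\le a\eta$, for small $\eta$ we have
$$x_{t+1}\ge\big(1+\eta(1-\beta_1)\gamma-\eta\beta_1\lambda\big)x_t\ge\big(1+\tfrac12c(1-\beta_1)\eta^{3/2}\big)x_t .$$
Jensen's inequality gives $\mathbb E\|J_t^{\rm quad}\|^2\ge x_t^2$. Part 3 follows from $(1+s)^2\ge e^s$ for $0\le s\le1$. ∎

### D.2 Proof of Theorem 6.2

**Step 1. The gradient.** Let $\Theta$ be the closed ball of radius $\rho$ about $\theta_\star$, so that $\zeta\ge\zeta_\rho$. By (10), $\mathbb P[\zeta_\rho\le T]\to0$ and $(\theta_\tau,v_\tau)\to(\theta_\star,v_\star)$ in probability. Also,
$$L(\theta_0)-L(\theta_{T\wedge\zeta})\le L(\theta_0)-L_\star=O(\eta)=o(\eta^2T).$$
So Assumption 5.1 holds, and Theorem 5.2 shows that $\nabla L(\theta_\tau)/\sqrt\eta$ converges in distribution to $\mathcal N(0,\Xi(\theta_\star,v_\star))$.

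**Step 2. The bottom eigenvalue.** Write $\theta=\bar y+n$, where $\bar y$ is the nearest point of $\Gamma$, and put $\bar H=H(\bar y)$. Then
$$\nabla L(\theta)=\bar Hn+O(\|n\|^2),\qquad H(\theta)=\bar H+\nabla^3L(\bar y)[n]+O(\|n\|^2).$$
Differentiate the identity $\nabla L=0$ twice along a curve in $\Gamma$ with velocity $u$, and take the inner product with $n$. Since $\bar Hn$ is normal to $\Gamma$, this gives
$$\nabla^3L(\bar y)[n,u,u]=-\langle\bar Hn,\mathrm{II}(u,u)\rangle .$$
Let $s$ be the minimum of this quantity over tangent vectors with $u^\top Pu=1$. Such vectors exist because $\Gamma$ contains the local orbit of the head's symmetry. Note that $s=O(\|n\|)$.

Now split any $u$ with $u^\top Pu=1$ into a tangent part and a $P$-orthogonal part $u_\perp$. For some $c_2>0$,
$$u^\top H(\theta)u\ge s+c_2\|u_\perp\|^2-C\|n\|\|u_\perp\|-C\|n\|^2\ge s-C\|n\|^2 .$$
A tangent minimizer attains $s+O(\|n\|^2)$. Using (8), we conclude that
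$$-\lambda_{\min}(A)=\max_{u\in T_{\bar y}\Gamma,\ u^\top Pu=1}\langle\nabla L(\theta),\mathrm{II}(u,u)\rangle-\lambda+O(\|\nabla L(\theta)\|^2).$$

**Step 3. Pass to the limit.** Divide by $\sqrt\eta$ and apply Step 1. The last two terms vanish in probability. The maximum is continuous in $\bar y$, $v$ and the rescaled gradient. The denominator of $\nu_\tau$ converges to a positive constant, because $H(\theta_\star)$ is positive semidefinite and nonzero.

By Theorem 4.1, the limiting maximum is at least $\|S_{\theta_\star}z\|/\|P\|$ for the active head. This is almost surely positive by Step 2 of Appendix C.2. The positive part in the definition of $\nu$ can therefore be dropped in the limit. ∎

### D.3 Proof of Corollary 6.3

By (10), the run does not exit before step $N$, with probability tending to one. Moreover, both $\|y_N-y_0\|^2$ and $\frac1N\sum_{t<N}\|\theta_t-\theta_\star\|^2$ are $O_{\mathbb P}(\eta^2N)$.

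Sum (3) over $t<N$. Before the exit time, $Q_t-Q_0=O(\eta^2N)$, and the stopped martingale $\sum_t\xi_t$ is $O_{\mathbb P}(\sqrt N)$. Therefore
$$\Big\|\frac1N\sum_{t<N}\nabla L(\theta_t)\Big\|=O_{\mathbb P}\Big(\frac{\eta\sqrt N}{\eta N}+\frac1{\sqrt N}+\eta^2N+\eta\Big)=O_{\mathbb P}(\eta^{2/3}).$$
Expanding $\nabla L$ to first order at $\theta_\star$ shows that this average differs from $\nabla L(\bar\theta)$ by $O_{\mathbb P}(\eta^2N)=O_{\mathbb P}(\eta^{2/3})$. The last inequality in (8) gives the claim. ∎

## E Auxiliary Results

We use two published results.

**Lemma E.1 (Carbery and Wright, 2001).** There is a universal constant $C_0$ with the following property. Let $w$ be uniform on a convex body of any dimension, and let $f$ be a real polynomial of degree at most two with $\mathbb E|f(w)|>0$. Then, for every $s>0$,
$$\mathbb P\big[|f(w)|\le s\,\mathbb E|f(w)|\big]\le C_0\sqrt s .$$

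**Lemma E.2 (Smoothness of the limit map; Fenichel, 1979; see also Falconer, 1983).** Let a $C^\infty$ vector field vanish on a smooth $k$-dimensional manifold. Suppose that at each point of the manifold its linearization has exactly $k$ zero eigenvalues, and that all other eigenvalues have negative real part. Then each point of the manifold has a neighborhood from which the flow converges to a point of the manifold, and the map from the starting point to the limit is $C^3$.
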